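# Hindsight Simulation in Order Fulfillment: A Converse to Compensated Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online matching (order fulfillment) with Poisson arrivals, i.i.d. single-unit orders and bounded rewards. The demand distribution is otherwise arbitrary. Besbes, Kanoria and Kumar showed that their simulation-based algorithm RAMS inherits the regret bound of any policy whose one-step loss is controlled in every state. We compare RAMS with the optimal policy itself. Let $\bar R$ be the optimal regret, maximized over smaller inventories and shorter horizons. Let $\Omega$ be one plus the length of a minimum spanning tree of the $d$ warehouses, measured in reward differences, so that $\Omega\le d$. We prove that RAMS has regret $O(\log^9 n)\,(1+\bar R+\sqrt{\Omega\bar R})$, where $n$ is the horizon plus the total inventory. The constant is universal. For warehouses on a grid with Euclidean shipping costs, the square-root term can be absorbed into further logarithms, provided the horizon is at least $d$ and demand has density bounded below on some cube. The main ingredient is a lower bound on the regret of every policy in terms of the dispersion of hindsight shadow prices. An example shows that $\bar R$ cannot be replaced by the optimal regret at the initial state.

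## 1. Introduction

A fulfillment system must assign each arriving order to a warehouse before it sees the remaining demand. Its performance is measured by *regret*, the expected shortfall against the best assignment in hindsight. Achievable regret depends delicately on the demand distribution. Besbes et al. (2022) showed that, even with one resource, gaps in the support produce a whole spectrum of polynomial rates. Geographic demand has many such gaps, and real networks have many warehouses.

Besbes et al. therefore asked for one algorithm that is near optimal without being tailored to the distribution. Their candidate, Repeatedly Act using Multiple Simulations (RAMS), takes the action with the best average hindsight value over simulated futures. Their meta theorem shows that RAMS matches any guarantee obtained by *compensated coupling* with bounds that hold in every state, that is, by bounding the expected hindsight loss of each single decision. A reference policy and a distribution-specific analysis are still needed. They left open how well RAMS, or any compensation-based approach, approximates the optimal policy.

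This suggests two questions. *(i) Can an online policy have small regret when the best one-step loss is large? (ii) How does RAMS compare with the optimal policy when the distribution is arbitrary and the network is large?* We address both for online matching with Poisson arrivals.

*(i) A driver of regret.* Let $\Delta(B,\tau)$ be the smallest expected one-step loss with inventory $B$ and remaining time $\tau$. It depends only on the demand distribution and the law of the hindsight shadow prices. If some policy has regret $R$ from this state, then $\tau\Delta(B,\tau)=\tilde O(1+R+\sqrt{\Omega R})$ (Theorem 1). Compensated coupling turns one-step bounds into regret bounds, and this is a converse.

*(ii) Near optimality of RAMS.* RAMS has regret $\tilde O(1+\bar R+\sqrt{\Omega\bar R})$ (Theorem 2). Up to logarithms and the square-root term, it inherits every regret guarantee that is uniform over inventories and remaining times, however that guarantee was proved. Outside the logarithms, the size of the network enters only through $\Omega$. For warehouses in the unit square with Lipschitz costs, $\Omega=O(\sqrt d)$. For grid networks, under the conditions of Corollary 2, the comparison holds with logarithmic factors alone.

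*(iii) The appropriate benchmark.* There are instances where the optimal regret at the initial state is at most one, while RAMS with exact averages has nearly linear regret (Proposition 1). A benchmark that ranges over states is therefore needed.

We have not been able to remove $\sqrt{\Omega\bar R}$ in general, and we do not know whether it is necessary.

### 1.1. Related Literature

Vera and Banerjee (2021) introduced compensated coupling and used it to extend the bounded regret result of Arlotto and Gurvich (2019) to packing and matching with finitely many types. For continuous distributions, Bray (2025), Jiang et al. (2025), Chen and Wang (2025) and Zhang (2026b) obtain rates under density or mass-accumulation conditions. The last of these analyzes a form of RAMS. Zhang (2026a) proves tight lower bounds for gapped multisecretary instances. These works determine rates for classes of distributions, with much better logarithmic factors than ours. Our comparison needs no regularity condition, and its constant does not depend on the distribution.

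Averaging simulated shadow prices goes back to Talluri and van Ryzin (1999). Mercier and Van Hentenryck (2007) and Sinclair et al. (2023) bound the loss of hindsight optimization by accumulated one-step gaps. Theorem 1 bounds such gaps by the optimal regret.

For spatial networks, Kanoria (2021) and Chen et al. (2023) determine scaling laws in regular markets. Gupta et al. (2019) and Fan and Kang (2026) bound the ratio of online to hindsight cost in metric matching. A cost ratio does not give near-optimal regret, since regret can be far smaller than cost.

Dütting et al. (2026) and Xu (2026) identify the expected hindsight value with a fluid value under exponential or Dirichlet capacities. The exponential law in our Lemma 2 is a price version of their identities, and we do not claim it as new. We need a weighted inequality, which we prove by counting in the style of Clarkson and Shor (1989). Our martingale argument is related to inequalities for monotone Poisson functionals (Wu 2000, Nourdin et al. 2020). The losses here are not monotone, and an exchange lemma takes the place of monotonicity.

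**Organization of the paper.** Section 2 gives the model, Section 3 the lower bound, and Section 4 the results on RAMS. Section 5 concludes. The proofs are in the appendix.

## 2. Model

There are $d$ warehouses with integer inventories $B=(B_1,\dots,B_d)$, all initially positive. Orders arrive as a unit-rate Poisson process during a known horizon $T$. The type of an order is a reward vector
$$\theta=(r_1,\dots,r_d)\in([0,1]\cup\{-\infty\})^d,$$
drawn independently from a known distribution $F$. Each order is either assigned at once to a stocked warehouse $j$, earning $r_j$ and using one unit, or rejected. Rejection is option $0$, with $r_0=0$. An option is *compatible* if its reward is finite, and only compatible options may be used. This is the online matching model of Besbes et al. in continuous time. The multisecretary problem is the case $d=1$.

Let $V(S;B)$ be the optimal reward for a collection $S$ of orders. Let $S_\tau$ denote the orders arriving in $\tau$ time units. The regret $\mathrm{Reg}(B,\tau;\pi)$ of a policy $\pi$ is $\mathbb E V(S_\tau;B)$ minus its expected reward. Define
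$$R^\star(B,\tau)=\inf_\pi \mathrm{Reg}(B,\tau;\pi),\qquad \bar R=\sup_{B'\le B,\ \tau\le T}R^\star(B',\tau).$$
Throughout, $n=\max\{200,\ T+\sum_jB_j\}$ and $L=\log n$. The letters $C$ and $c$ denote positive constants, universal unless stated otherwise.

**Shadow prices and compensation.** The shadow price of a stocked warehouse is $p_j(S;B)=V(S;B)-V(S;B-e_j)$, and $p_0=0$. For a price vector $p$, put
$$h(\theta;p)=\max_a\,(r_a-p_a),\qquad \ell(\theta,a;p)=h(\theta;p)-(r_a-p_a),$$
where $a$ ranges over rejection and the stocked warehouses. With $e_0=0$,
$$\ell(\theta,a;p(S;B))=V(S+\theta;B)-r_a-V(S;B-e_a).\tag{1}$$
This is the marginal compensation for action $a$ when the future is $S$.

**Definition 1 (Price dispersion).**
$$\Delta(B,\tau)=\int\min_a\mathbb E\,\ell(\theta,a;p(S_\tau;B))\,F(d\theta).$$

Equivalently, $\Delta$ is the Jensen gap $\int[\mathbb E h(\theta;p)-h(\theta;\mathbb E p)]\,F(d\theta)$. Price fluctuations contribute only when they change an order's best option.

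**Definition 2 (Network length).** Let $\mathrm{dist}(j,k)=\min\{1,\operatorname{ess\,sup}_F|r_j-r_k|\}$, where two infinite rewards count as equal. The network length $\Omega$ is one plus the weight of a minimum spanning tree on the warehouses under this distance.

Always $1\le\Omega\le d$. Suppose rewards are $1$-Lipschitz in the warehouse location. Then $\Omega=O(\sqrt d)$ in the unit square, and $\Omega=O(1)$ along a curve of bounded length.

## 3. A Fundamental Limit for Every Demand Distribution

**Theorem 1 (Converse to compensated coupling).** *For every $F$, every $B'\le B$ and every $\tau\le T$, writing $R^\star=R^\star(B',\tau)$,*
$$\tau\,\Delta(B',\tau)\le CL^8\left(1+R^\star+\sqrt{\Omega R^\star}\right).$$

*Discussion of Theorem 1.* The first decision alone suggests regret of order $\Delta$. The content of the theorem is the factor $\tau$. A policy might try to move quickly to states where dispersion is small. When $\tau\Delta$ exceeds $\Omega$, such steering saves at most a polylogarithmic factor.

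The proof starts from duality. The regret of a policy is at least the sum of its losses at the prices of the entire realized market. Two differences separate this sum from $\tau\Delta$.

First, each order influences the prices at which it is evaluated, whereas the order in $\Delta$ is independent of the prices. We undo this influence by inserting a competing order. The insertion is too costly only when a unit and its neighbors have very little demand, and this produces $\sqrt{\Omega R^\star}$.

Second, the policy has seen past orders, which carry information about those prices. With many warehouses, it could use that information to find an unusually good action. We show that a policy with many good actions makes the market insensitive, in one direction, to any single order. A martingale bound then controls all actions at once, at a logarithmic cost.

## 4. Near Optimality of RAMS

### 4.1. Algorithmic Description

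When an order arrives with inventory $B'$ and remaining time $\tau$, RAMS draws $K$ independent copies of $S_\tau$. It averages their shadow prices to obtain $\hat p$, and chooses an available option maximizing $r_a-\hat p_a$. By (1), this maximizes the average hindsight value. We write $K=\infty$ when exact expectations are used.

### 4.2. Performance Analysis

**Theorem 2.** *For every $F$, $B$ and $T$, RAMS with $n^3\le K\le\infty$ satisfies*
$$\mathrm{Reg}(B,T;\mathrm{RAMS})\le CL^9\left(1+\bar R+\sqrt{\Omega\bar R}\right).$$

*Discussion of Theorem 2.* The same bound holds from every state with $B'\le B$ and $\tau\le T$. It therefore compares the worst-case regrets of RAMS and the optimal policy over the same states, for a fixed distribution.

The bound is $O(L^9(\bar R+\Omega))$. It is $O(L^9(1+\bar R))$ whenever $\Omega=O(1+\bar R)$. This covers any fixed number of warehouses, and any number of warehouses along a bounded corridor with Lipschitz costs. With $K$ of order $n^3$, RAMS solves polynomially many assignment problems, while the dynamic program has $\prod_j(B_j+1)$ inventory states.

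**Corollary 1 (An offline estimate of optimal regret).** *Let $\bar\Delta=\sup_{B'\le B,\,\tau\le T}\tau\Delta(B',\tau)$. Then*
$$c\min\left\{\frac{\bar\Delta}{L^8},\ \frac{\bar\Delta^2}{\Omega L^{16}}\right\}-1\ \le\ \bar R\ \le\ 1+L\bar\Delta .$$

**Corollary 2 (Geographic fulfillment).** *Place $d=g^\kappa$ warehouses at the cell centers $y_j$ of the regular grid in $[0,1]^\kappa$. Let an order at $x\in[0,1]^\kappa$ earn $r_j=1-\|x-y_j\|_2/\sqrt\kappa$. Suppose that $T\ge d$, and that on some cube the law of $x$ dominates $f_0>0$ times Lebesgue measure. Then RAMS with $n^3\le K\le\infty$ satisfies*
$$\mathrm{Reg}(B,T;\mathrm{RAMS})\le C'L^{17}(1+\bar R),$$
*where $C'$ depends only on $\kappa$, $f_0$ and the cube.*

*Discussion of Corollary 2.* Demand may have atoms, singular parts, and arbitrary gaps outside the cube. The number of warehouses may be as large as the expected number of orders.

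### 4.3. Failure of the Comparison at a Single State

**Proposition 1.** *There are instances with arbitrarily large $n$ in which $R^\star(B,T)\le1$, while RAMS with $K=\infty$ has regret at least $cn/\log^5n$.*

In these instances a flexible hub is almost unnecessary in hindsight but essential online. RAMS sells its stock for negligible rewards and reaches a state that is hard for every policy.

## 5. Conclusion

In online matching with Poisson arrivals, the dispersion of hindsight prices bounds the best regret achievable uniformly over states, both from above and from below. The bounds agree up to logarithmic factors once dispersion exceeds the length of the network. This gives RAMS a guarantee against the optimal policy for every demand distribution.

The main question left open is whether $\sqrt{\Omega\bar R}$ can be removed. It enters only in Lemma 5. Our proofs do not cover a deterministic number of arrivals, or orders that consume several resources.

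## References

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Besbes O, Kanoria Y, Kumar A (2022) Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bray RL (2025) Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

Chen Y, Kanoria Y, Kumar A, Zhang W (2023) Feature-based dynamic matching. *ACM EC*.

Chen Y, Wang W (2025) Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Dütting P, Feldman M, Molina M (2026) Optimal online stochastic matching. arXiv:2610.19866.

Fan C, Kang M (2026) Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856.

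Gupta A, Guruganesh G, Peng B, Wajc D (2019) Stochastic online metric matching. *ICALP*.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jiang J, Ma W, Zhang J (2025) Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*.

Kanoria Y (2021) Dynamic spatial matching. arXiv:2105.07329.

Last G, Penrose MD (2011) Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121.

Last G, Penrose MD (2017) *Lectures on the Poisson Process*. Cambridge University Press.

Leonard HB (1983) Elicitation of honest preferences for the assignment of individuals to positions. *J. Political Econom.* 91.

Mercier L, Van Hentenryck P (2007) Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. *IJCAI*.

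Nourdin I, Peccati G, Yang X (2020) Restricted hypercontractivity on the Poisson space. *Proc. Amer. Math. Soc.* 148.

Shapley LS, Shubik M (1971) The assignment game I: The core. *Internat. J. Game Theory* 1.

Sinclair SR, et al. (2023) Hindsight learning for MDPs with exogenous inputs. *ICML*.

Talluri K, van Ryzin G (1999) A randomized linear programming method for computing network bid prices. *Transportation Science* 33.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.

Wu L (2000) A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118.

Xu Y (2026) Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

Zhang J (2026a) Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

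Zhang J (2026b) Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and the corollaries. Appendix C proves Proposition 1.

## A. Proof of Theorem 1

### A.1. Preliminaries

Fix $(B',\tau)$, rescale time to $[0,1]$, and put $\xi=n^{-10}$. We perturb the market to remove ties and unused stock.

- Treat the $m\le n$ units of inventory as separate resources of capacity one. An order's reward at a unit is its reward at that warehouse plus an independent uniform variable on $(0,\xi)$. Let $\mu_0$, of total mass $\tau$, be the intensity of these *real* orders.
- For each unit, add a Poisson process of *dummy* orders compatible only with that unit, whose rewards have intensity $dz/z$ on $(0,\xi)$.

Let $\mu$ be the total intensity. From now on, $S$ is an unordered Poisson sample with intensity $\mu$. Only finitely many dummies matter in any assignment problem. Almost surely, every optimal assignment fills all capacity and is unique. This holds simultaneously for all integer capacity vectors and all finite deletions from $S$. It also holds after one fixed order is added.

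The perturbation changes each hindsight value by at most $n\xi$. Choose a deterministic policy with regret at most $R^\star+n^{-9}$ in the original market. Let it reject dummies and use the units of each warehouse in a fixed order. Its regret in the perturbed market is at most
$$R:=R^\star+2n^{-9}.$$

We omit the capacity vector when it is all ones, and write "$+a$" or "$-a$" for a change of one at unit $a$. For a fixed real order $\theta$, write $\ell_a(S)=\ell(\theta,a;p(S))$. This lies in $[0,3]$ for compatible $a$. Sums and minima of losses range over compatible options. We have
$$\tau\Delta(B',\tau)\le\int\min_a\mathbb E\,\ell_a(S)\,\mu_0(d\theta)+1.\tag{2}$$

**Assignment duality** (Shapley and Shubik 1971, Leonard 1983). For capacities $u$, call $p\ge0$ *clearing* if it minimizes $u\cdot p+\sum_{t\in S}h(t;p)$. The minimum is $V(S;u)$. A price vector is clearing, and an assignment that fills all capacity is optimal, if and only if each order receives a best option at those prices.

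The largest clearing vector is $p(S;u)$. The smallest is $p^-_a(S;u)=V(S;u+e_a)-V(S;u)$, and under it each order's surplus $h$ equals its marginal contribution to $V$. Consequently
$$\ell^-_a(S):=\ell(\theta,a;p^-(S+\theta))=V(S+\theta;+a)-r_a-V(S)=\ell(\theta,a;p(S;+a)),\tag{3}$$
and $\ell^-_0=\ell_0$.

Let $\mathcal C_k(p)$ be the set of types whose unique best option at $p$ is $k$. By (1), an added order $\theta'$ is assigned to $k$ exactly when $\theta'\in\mathcal C_k(p(S;u))$. Also $V(S+\theta';u)=V(S;u)+h(\theta';p(S;u))$, so $p(S;u)$ remains clearing after one order is added.

**Mecke formula** (Last and Penrose 2017). For nonnegative measurable $\varphi$,
$$\mathbb E\sum_{t_1,\dots,t_r\in S\text{ distinct}}\varphi(t_1,\dots,t_r,S)=\mathbb E\int\varphi(\theta_1,\dots,\theta_r,S+\theta_1+\dots+\theta_r)\,d\mu^r .$$

We use the parameters
$$q=\lceil2L\rceil\ge10,\qquad y=\frac1{8q},\qquad\alpha=\frac1{6000q^2L},\qquad\varepsilon=\frac1{\lceil100L/\alpha\rceil}.$$
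Thus $1/\alpha=O(L^3)$ and $1/\varepsilon=O(L^4)$.

### A.2. Helper Lemmas

**Lemma 1.** *If a unit $k$ is a best option for $\theta'$ at $p(S;u)$, then $p(S+\theta';u+e_k)=p(S;u)$.*

*Proof.* Extend an optimal assignment of $(S;u)$ by sending $\theta'$ to the new slot. The prices $p(S;u)$ support this assignment. So it is optimal, and $p(S+\theta';u+e_k)\ge p(S;u)$. The prices $p(S+\theta';u+e_k)$ then support it too, and hence support its restriction to $S$. This gives the reverse inequality. ∎

**Lemma 2.** *Let $A$ be empty or consist of one fixed order. Let $k_1,\dots,k_r$ be units, with unit $k$ appearing $b_k$ times. For nonnegative measurable $\varphi$,*
$$\mathbb E\int\varphi(S+\theta_1+\dots+\theta_r)\prod_{i=1}^r\mathbf 1\{\theta_i\in\mathcal C_{k_i}(p(S+A))\}\,d\mu^r\le\Big(\prod_kb_k!\Big)\mathbb E\varphi(S),$$
*with equality if $A$ is empty. In particular, the variables $\Gamma_k=\mu(\mathcal C_k(p(S)))$ are independent standard exponentials.*

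*Proof.* By the Mecke formula, the left side is $\mathbb E[\varphi(S)N]$. Here $N$ counts the tuples of distinct $t_1,\dots,t_r\in S$ with $t_i\in\mathcal C_{k_i}(p(S_0))$ for all $i$, where $S_0=S+A-t_1-\dots-t_r$.

Put $S_i=S_0+t_1+\dots+t_i$ and $u_i=\mathbf 1+e_{k_1}+\dots+e_{k_i}$. By Lemma 1 and induction, a tuple is counted exactly when, for every $i$, the optimal assignment of $(S_i;u_{i-1})$ sends $t_i$ to $k_i$.

Choose $t_r,t_{r-1},\dots,t_1$ in this order. When $t_i$ is chosen, $S_i$ is already determined, and $t_i$ must be one of the $1+\#\{j<i:k_j=k_i\}$ occupants of $k_i$. Every occupant outside $A$ is allowed. Hence $N\le\prod_kb_k!$, with equality if $A$ is empty.

Taking $\varphi=1$ gives $\mathbb E\prod_k\Gamma_k^{b_k}=\prod_kb_k!$, and these moments determine the law. ∎

**Lemma 3 (Exchange).** *Suppose the optimal assignment $M$ of $S+\theta$ sends $t\in S$ to a unit $k$ compatible with $\theta$. Then, for every order $\theta'$ and every compatible option $a$,*
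$$\ell_a(S-t+\theta')\ge\ell_a(S)-\ell_k(S).$$

*Proof.* Let $k'=M(\theta)$, $p=p(S)$ and $p'=p(S-t+\theta')$. The vector $p$ supports $M$, so $\ell_{k'}(S)=0$. Let $X$ be the set of options, possibly including $0$, at which $p'-p$ is smallest. Any order that $M$ assigns to $X$ has all its $p'$-best options in $X$.

We claim that $X$ contains $k$ or $k'$. Suppose it contains neither.

If $0\notin X$, then $M$ fills $X$ with $|X|$ orders of $S-t$. Raise $p'$ by a small common amount on $X$. Each of these orders loses that amount of surplus, so the dual objective does not increase. This contradicts the maximality of $p'$.

If $0\in X$, then $k$ and $k'$ are distinct units in the complement $Y$ of $X$. Only $\theta'$ and the $|Y|-2$ orders of $S-t$ that $M$ assigns to $Y$ can have a $p'$-best option in $Y$. They cannot fill $Y$, again a contradiction.

Now take $x\in X\cap\{k,k'\}$. Then
$$\ell(\theta,a;p')\ge(r_x-p'_x)-(r_a-p'_a)\ge(r_x-p_x)-(r_a-p_a)=\ell_a(S)-\ell_x(S).$$
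Since $\ell_x(S)\le\ell_k(S)$, the lemma follows. ∎

### A.3. The Early Decisions of the Policy

Give the orders of $S$ independent uniform arrival times, and draw $x$ independently and uniformly from $[0,\varepsilon]$. Let $\mathsf a$ be the action of the policy if $\theta$ arrives at time $x$, after the orders of $S$ with earlier times. Define
$$v_a(S)=\mathbb P(\mathsf a=a\mid S),\qquad\bar v_a=\mathbb Ev_a(S),\qquad\rho(\theta)=\mathbb E\sum_av_a(S)\ell_a(S).$$
The dependence of $v$ and $\ell$ on $\theta$ is suppressed.

**Lemma 4.**

*(a) For every $\theta'$, $v_a(S+\theta')\ge(1-\varepsilon)v_a(S)$.*

*(b) If $\bar v_a\ge\alpha$, then $\mathbb P(v_a<\alpha/2)\le n^{-12}$. If $\bar v_a<\alpha$, then $\mathbb P(v_a>2\alpha)\le n^{-12}$.*

*(c) $\displaystyle\varepsilon\int\mathbb E\sum_av_a(S)\ell^-_a(S)\,\mu_0(d\theta)\le R$.*

*Proof.* (a) The added order does not affect the action if it arrives after time $\varepsilon$.

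(b) We use Hoeffding's (1963) argument for U-statistics. Split $[0,1]$ into $1/\varepsilon$ equal intervals. Repeat the experiment defining $\mathsf a$ on each interval, shifted to start at zero, with a fresh $x$. The indicators of choosing $a$ are independent Bernoulli variables with mean $\bar v_a$. Their average has conditional expectation $v_a(S)$ given $S$. By Jensen's inequality, $v_a$ obeys the same Chernoff bounds as this average. The two probabilities are thus at most $e^{-\alpha/(8\varepsilon)}$ and $e^{-\alpha/(3\varepsilon)}$.

(c) At any clearing prices of the realized market, realized regret equals the sum of the losses $\ell$ of the policy's actions plus the prices of unused units. Use the smallest clearing prices, keep only the real orders arriving by time $\varepsilon$, and apply the Mecke formula. ∎

### A.4. Removing an Order's Influence on Prices

**Lemma 5.** $\displaystyle\varepsilon\int\rho\,d\mu_0\le C\big(R+L\sqrt{\Omega R}\big)$.

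*Proof.* **Step 1: inserting a competitor.** Let $U$ be a set of units containing $a$, and put $G_U=|U|^{-1}\sum_{k\in U}\Gamma_k$. Let $\omega=0$ if $U=\{a\}$, and $\omega=\operatorname{diam}(U)+\xi$ otherwise. The distance between two units is that between their warehouses. We claim
$$\mathbb E\big[v_aG_U(\ell_a-4\omega)^+\big]\le2\,\mathbb E[v_a\ell^-_a].\tag{4}$$
This is trivial if $\omega\ge1$, so assume $\omega<1$.

For $k\in U$, moving a real order between $a$ and $k$ costs at most $\omega$. If $k\ne a$, so does rejecting a dummy. Hence each of
$$|r_a-r_k|,\qquad|V(\cdot\,;+a)-V(\cdot\,;+k)|,\qquad|V(\cdot\,;-a)-V(\cdot\,;-k)|$$
is at most $\omega$. For $\theta'\in\mathcal C_k(p(S))$, equation (3) and Lemma 1 give
$$\ell^-_a(S+\theta')\ge\ell^-_k(S+\theta')-2\omega=\ell_k(S)-2\omega\ge\ell_a(S)-4\omega .$$
The optimal assignment of $S$ sends exactly $|U|$ orders to $U$. The Mecke formula therefore gives
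$$\mathbb E[v_a\ell^-_a]=\frac1{|U|}\sum_{k\in U}\mathbb E\int_{\mathcal C_k(p(S))}v_a(S+\theta')\,\ell^-_a(S+\theta')\,\mu(d\theta').$$
Now (4) follows from Lemma 4(a) and $\ell^-_a\ge0$.

**Step 2: units with little demand.** Let $\Lambda_a$ be the integral over $[0,\varepsilon]$ of the intensity with which the policy assigns orders to unit $a$. The unit is assigned at most once, so $\mathbb P(\Lambda_a>z)\le e^{-z}$. Also,
$$\varepsilon\int v_a(S)\,\mu_0(d\theta)=\mathbb E[\Lambda_a\mid S].$$
For $0<\gamma\le1$, Lemma 2 gives $\mathbb P(\Gamma_a<\gamma)\le\gamma$. Hence
$$\varepsilon\int\mathbb E[v_a\mathbf 1\{\Gamma_a<\gamma\}]\,d\mu_0\le\int_0^\infty\min\{\gamma,e^{-z}\}\,dz=\gamma\big(1+\log(1/\gamma)\big).\tag{5}$$

**Step 3: grouping nearby units.** Suppose $m\ge\lceil L\rceil$. Walking around a minimum spanning tree and taking shortcuts orders the units along a path of length at most $2(\Omega-1)$. Cut this path into consecutive blocks with sizes between $\lceil L\rceil$ and $2\lceil L\rceil$. Let $U(a)$ be the block of $a$, and let $\omega_a=\operatorname{diam}U(a)+\xi$. Then $\sum_a\omega_a\le CL\Omega$.

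By Lemma 2 and the Chernoff bound for exponential variables, each block satisfies
$$\mathbb P(G_U<e^{-12})\le e^{-11|U|}\le n^{-11}.$$
Pointwise,
$$\ell_a\le\frac{\Gamma_a}\gamma\ell_a+4\omega_a\mathbf 1\{\Gamma_a<\gamma\}+e^{12}G_{U(a)}(\ell_a-4\omega_a)^++3\cdot\mathbf 1\{G_{U(a)}<e^{-12}\}.$$
If $m<\lceil L\rceil$, set $\omega_a=1$ instead. The first two terms then suffice, and again $\sum_a\omega_a\le CL\Omega$.

Multiply by $\varepsilon v_a$, sum over units, and integrate. The first and third terms are bounded by (4) and Lemma 4(c), and the second by (5). The fourth contributes at most $3n^{-9}\le2R$. Rejections contribute at most $R$, because $\ell_0=\ell^-_0$. Thus
$$\varepsilon\int\rho\,d\mu_0\le\frac{CR}\gamma+CL\Omega\,\gamma\big(1+\log(1/\gamma)\big).$$
Take $\gamma=\min\{1,\sqrt{R/\Omega}/L\}$. Since $R\ge n^{-9}$ and $\Omega\le n$, we have $\log(1/\gamma)\le6L$, and the lemma follows. ∎

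### A.5. Removing the Information in Past Orders

**Lemma 6.** *For every real order $\theta$,*
$$\min_a\mathbb E\,\ell_a(S)\le CL^3\big(\rho(\theta)+n^{-2}\big).$$

*Proof.* If some $\bar v_a\ge\alpha$, Lemma 4(b) gives $\mathbb E\ell_a\le2\rho/\alpha+3n^{-12}$, and we are done. So assume $\bar v_a<\alpha$ for all $a$.

Put $\tilde v_k=\min\{v_k,2\alpha\}$ for units $k$, and $\tilde v_0=0$. These weights also satisfy Lemma 4(a). Let $M$ be the optimal assignment of $S+\theta$, and give each $t\in S$ the weight $w_t=\tilde v_{M(t)}(S)$. We first show that deleting an order according to these weights barely changes the law of the sample.

**Step 1: almost all weight is on late orders.** Let $\mathcal B$ be the event that the orders arriving after time $\varepsilon$ have total weight below $1-4\alpha-y$.

By Lemma 4(b), all $v_a\le2\alpha$ except with probability $(n+1)n^{-12}$. In that case $\sum_tw_t\ge1-4\alpha$, since only the options $0$ and $M(\theta)$ are omitted.

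Let $W$ be the weight of the orders arriving by time $\varepsilon$. Each weight is at most $2\alpha$ and their sum is at most one, so
$$\mathbb E[e^{W/(2\alpha)}\mid S]\le e^{(e-1)\varepsilon/(2\alpha)}\le e.$$
Hence $\mathbb P(W>y)\le e^{1-y/(2\alpha)}$, and $\mathbb P(\mathcal B)\le n^{-10}$.

**Step 2: the density after deletion.** Define
$$g(S)=\sum_{k\ne0}\int_{\mathcal C_k(p(S+\theta))}\tilde v_k(S+\theta')\,\mu(d\theta').$$
Expand $g^r$ for an integer $r\ge1$. Lemma 4(a) gives
$$\tilde v_{k_i}(S+\theta_i)\le(1-\varepsilon)^{-(r-1)}\,\tilde v_{k_i}(S+\theta_1+\dots+\theta_r).$$
Apply Lemma 2 with $A=\{\theta\}$ and $\varphi=\prod_i\tilde v_{k_i}$ to obtain
$$\mathbb Eg^r\le e^{2\varepsilon r^2}\,\mathbb E\sum_{k_1,\dots,k_r}\prod_i\tilde v_{k_i}(S)\prod_kb_k!\ \le\ e^{2\varepsilon r^2}\prod_{i=0}^{r-1}(1+2\alpha i)\ \le\ e^{2\alpha r^2}.$$
For the middle inequality, sum over one index at a time. Extending a sequence of length $i$ with multiplicities $b$ multiplies its contribution by $\sum_k\tilde v_k(1+b_k)\le1+2\alpha i$.

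Take $r=\lceil y/(4\alpha)\rceil$. Since $y^2/(8\alpha)>11L$,
$$\mathbb E\big[g\mathbf 1\{g>e^y\}\big]\le e^{y-yr+2\alpha r^2}\le e^{y+2\alpha-y^2/(8\alpha)}\le n^{-10}.\tag{6}$$

**Step 3: one more order cannot reduce any conditional loss by much.** Let $\mathcal F_x$ be generated by the arrivals up to time $x$, and let $\mathbb E_x$ integrate over the later arrivals. Define the nonnegative martingale
$$Z_x=\mathbb E_x\Big[\sum_kv_k\ell_k+3\cdot\mathbf 1_{\mathcal B}+3g\mathbf 1\{g>e^y\}\Big].$$
By Step 1 and (6), $Z_0\le\rho+n^{-2}$.

Fix $x\le\varepsilon$, a compatible option $a$ and an order $\theta'$. Sum Lemma 3, with weights $w_t$, over the orders arriving after $x$. Then apply the Mecke formula on $(x,1]$:
$$\mathbb E_x\sum_{t\text{ after }x}w_t\big(\ell_a(S)-\ell_{M(t)}(S)\big)\le\mathbb E_x\sum_{t\text{ after }x}w_t\,\ell_a(S-t+\theta')=(1-x)\,\mathbb E_x[g(S)\ell_a(S+\theta')].$$
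The left side is at least
$$(1-4\alpha-y)\,\mathbb E_x\ell_a(S)-\mathbb E_x\Big[3\cdot\mathbf 1_{\mathcal B}+\sum_kv_k\ell_k\Big].$$
The right side is at most $e^y\,\mathbb E_x\ell_a(S+\theta')+3\,\mathbb E_x[g\mathbf 1\{g>e^y\}]$. Since $e^{-y}(1-4\alpha-y)\ge1-1/q$,
$$\mathbb E_x\ell_a(S+\theta')\ge(1-1/q)\,\mathbb E_x\ell_a(S)-Z_x.\tag{7}$$
The error $Z_x$ depends on neither $a$ nor $\theta'$.

Put $b=4q(\rho+n^{-2})$, and let $\sigma$ be the first time at which $Z_x>b/q$. Doob's inequality gives $\mathbb P(\sigma\le\varepsilon)\le1/4$. Define
$$Y^a_x=b+\mathbb E_x\ell_a(S),\qquad1+\zeta_x(\theta')=\frac{b+\mathbb E_x\ell_a(S+\theta')}{Y^a_x}.$$
By (7), $\zeta_x\ge-1/q$ for $x<\min\{\sigma,\varepsilon\}$.

**Step 4: an entropy bound.** Let $\psi(z)=(1+z)\log(1+z)-z$. We claim that, for $x\le\varepsilon$,
$$\int\psi(\zeta_x)\,d\mu\le4L.\tag{8}$$
Condition on $\mathcal F_x$, and tilt the law of the later arrivals by the density $(b+\ell_a(S))/Y^a_x$. The tilted law has relative entropy at most $\log((b+3)/b)\le2L$. By the Mecke formula, its mean measure is $(1-x)(1+\zeta_x)\mu$.

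Relative entropy is at least the tilted mean of $\Phi$ minus $\log\mathbb E_xe^\Phi$, for any test function $\Phi$ for which these are finite. Let $\Phi$ be the sum of $\log(1+\zeta_x(t))$ over the later orders $t$ in a set $D$ of finite $\mu$-measure. The Poisson exponential formula gives $\log\mathbb E_xe^\Phi=(1-x)\int_D\zeta_x\,d\mu$. Hence $(1-x)\int_D\psi(\zeta_x)\,d\mu\le2L$. Letting $D$ increase proves (8).

**Step 5: controlling all actions.** The Clark–Ocone formula (Last and Penrose 2011) represents the martingale of a square-integrable Poisson functional as a compensated Poisson integral. The integrand is the conditional expected effect of adding one point. For $Y^a$, this integrand is $Y^a\zeta$. By Itô's formula, $(Y^a_x)^{-q}$ has drift
$$(Y^a_x)^{-q}\int\big[(1+\zeta_x)^{-q}-1+q\zeta_x\big]\,d\mu .$$

For $z\ge-1/q$, we have $(1+z)^{-q}-1+qz\le4q^2\psi(z)$. Indeed, both sides vanish to first order at zero. The second derivative of the left side, divided by $\psi''(z)$, is $q(q+1)(1+z)^{-q-1}\le4q^2$.

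Thus (8) and Gronwall's inequality give, for $x\le\varepsilon$,
$$\mathbb E\,(Y^a_{x\wedge\sigma})^{-q}\le e^{16q^2L\varepsilon}(Y^a_0)^{-q}\le2(Y^a_0)^{-q}.$$
So $\mathbb P(Y^a_{x\wedge\sigma}<Y^a_0/e)\le2e^{-q}\le2n^{-2}$. There are at most $n+1$ options, and $\mathbb P(\sigma\le\varepsilon)\le1/4$. For each fixed $x\le\varepsilon$, therefore, with probability at least $1/2$ we have $Y^a_x\ge Y^a_0/e$ for all compatible $a$.

Given $x$, the action $\mathsf a$ is $\mathcal F_x$-measurable. Averaging over $x$ gives
$$\rho+b=\mathbb E\,Y^{\mathsf a}_x\ge\frac1{2e}\min_a\mathbb E\,\ell_a(S).$$
Since $b=O(L)(\rho+n^{-2})$, the lemma follows. ∎

### A.6. Completing the Proof

Combine (2) with Lemmas 6 and 5:
$$\tau\Delta(B',\tau)\le1+CL^3\left(\frac{R+L\sqrt{\Omega R}}\varepsilon+\frac\tau{n^2}\right).$$
Now use $1/\varepsilon=O(L^4)$, $R=R^\star+2n^{-9}$ and $\Omega,\tau\le n$. ∎

## B. Proofs Related to RAMS

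**Proof of Theorem 2.** Apply (1) at each arrival, with $S$ equal to the orders still to come. These compensations telescope to the realized regret (Vera and Banerjee 2021).

With exact expectations, RAMS minimizes the expected compensation at each arrival. If $B_t$ is its inventory at time $t$, then
$$\mathrm{Reg}(B,T;\mathrm{RAMS})=\mathbb E\int_0^T\Delta(B_t,T-t)\,dt\le\int_0^T\min\{1,\bar\Delta/\tau\}\,d\tau\le1+L\bar\Delta.\tag{9}$$

With $K$ scenarios, each decision incurs an additional expected compensation of at most $2\,\mathbb E\max_j|\hat p_j-\mathbb Ep_j|$. Prices lie in $[0,1]$, so Hoeffding's lemma bounds this by $\sqrt{2\log(2d)/K}$. For $K\ge n^3$, the total over the horizon is $O(1)$.

Finally, Theorem 1 gives $\bar\Delta\le CL^8(1+\bar R+\sqrt{\Omega\bar R})$. ∎

**Proof of Corollary 1.** Inequality (9) holds from every state with $B'\le B$ and $\tau\le T$, which gives the upper bound. By Theorem 1, at least one of $1+\bar R$ and $\sqrt{\Omega(1+\bar R)}$ is at least $c\bar\Delta/L^8$. This gives the lower bound. ∎

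**Proof of Corollary 2.** Constants here may depend on $\kappa$, $f_0$ and the cube. Let $s=1/g$ be the grid spacing, so that $\Omega\le1+ds$. For bounded $g$, Theorem 2 suffices. For large $g$, we show that $\bar\Delta\ge c\,ds$.

There are $N\ge cd$ disjoint pairs of adjacent warehouses whose $s$-neighborhoods lie in the cube. Stock every warehouse with one unit, and take $\tau=N/4\le T$. Call a pair *idle* if a fixed choice of optimal assignment of $S_\tau$ uses neither warehouse. The expected number of pairs that are not idle is at most $N/4$. Hence at least $N/2$ pairs are idle with probability at least $1/2$.

Fix such a pair $(j,k)$, and let
$$E_j=\{p_k=0,\ p_j\ge s/(2\sqrt\kappa)\}.$$
Suppose the pair is idle and we add an order within $s/4$ of $y_j$. It can take $j$ while $k$ stays unused, and every other option pays it at least $s/(2\sqrt\kappa)$ less. So $E_j$ holds for the enlarged sample.

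Let $X$ count the orders within $s/4$ of $y_j$. Its mean $z$ is at least $c$. The Mecke formula and the Cauchy–Schwarz inequality give
$$z/2\le\mathbb E[X\mathbf 1_{E_j}]\le\sqrt{(z+z^2)\,\mathbb P(E_j)}.$$
Thus $\mathbb P(E_j)\ge c$. The same holds for the event $E_k$ with the roles exchanged.

Consider an order within $s/8$ of the midpoint of $y_j$ and $y_k$. Its distances to these two warehouses lie in $[3s/8,5s/8]$, and all other warehouses are at least $7s/8$ away. On $E_j$, every action other than $k$ loses at least $s/(4\sqrt\kappa)$. On $E_k$, action $k$ loses at least this much. Every action therefore has expected loss at least $cs$.

These midpoint neighborhoods are disjoint and have total probability at least $c$. Hence $\tau\Delta\ge c\,ds\ge c'\Omega$.

Corollary 1 now gives $\Omega\le CL^{16}(1+\bar R)$. Substituting this into Theorem 2 completes the proof. ∎

## C. Proof of Proposition 1

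Let $m$ be large, and put
$$\lambda=\log m,\qquad\eta=\lambda^5/m,\qquad s=\lceil2m/\lambda^3\rceil,\qquad D=\lambda\sqrt m.$$
There are $m$ *small* warehouses with one unit each, and a *hub* with $s$ units. The horizon is $T=m+s$, so $n=\Theta(m)$. There are two kinds of orders.

- *Regular* orders have expected number $m$. Each earns $1$ at the hub. Independently for each small warehouse, it earns $1$ there with probability $\eta$ and is incompatible otherwise.
- *Cheap* orders have expected number $s$. Each is compatible only with the hub, where it earns $1/m$.

Let $x$ denote the remaining fraction of the horizon, and let $x_0=\lambda^{-3}$. "With high probability" means with probability $1-m^{-\omega(1)}$. With high probability, the number of orders of each kind in every time interval is within $D$ of its mean.

Call a regular order *blocked* if no stocked small warehouse is compatible with it. If $f$ small warehouses are stocked, this has probability $(1-\eta)^f$. While $x\ge x_0$, we have $f\ge mx-D\ge\lambda^2/(2\eta)$. So with high probability no order is blocked in this period.

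**A good policy.** Reject cheap orders, use a small warehouse whenever possible, and send blocked orders to the hub. With high probability at most $mx_0+D\le s$ orders are blocked, so every regular order is served. The regret is at most $s/m+o(1)\le1$.

**RAMS also uses small warehouses first.** A hub unit can replace any small unit, so $p_j\le p_{\rm hub}$ for every future. The inequality is strict when the future consists only of sufficiently many cheap orders. Hence $\mathbb Ep_j<\mathbb Ep_{\rm hub}$ whenever both are stocked. Also $\mathbb Ep_j<1$. So RAMS sends every unblocked regular order to a small warehouse.

**RAMS depletes the hub.** Suppose that $x\ge x_0$, that at least $mx-D$ small warehouses are stocked, and that the hub has more than $sx+4D$ units.

In a simulated future, take $\lceil mx-D\rceil$ regular orders and as many stocked small warehouses. They form a random bipartite graph with expected degree at least $\lambda^2/2$. By Hall's theorem and a union bound, it has a perfect matching with high probability. The other orders number at most $sx+3D$, so they fit in the hub with a unit to spare. On this event $p_{\rm hub}=0$. Thus $\mathbb Ep_{\rm hub}<1/m$, and RAMS accepts any cheap order in this state.

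The hub starts with $s$ units. Consider the last time, while $x\ge x_0$, at which its stock is at most $sx+4D$. From then until $x=x_0$, every cheap order is accepted. With high probability, the stock at $x=x_0$ is therefore at most
$$sx_0+5D=O(m/\lambda^6)=o(1/\eta).$$

**RAMS loses regular orders.** If $\beta$ orders have been blocked so far, at most $mx+D+\beta$ small warehouses are stocked. Consider the final period $x\le1/(2\eta m)$. As long as $\beta\le1/(4\eta)$, at most $1/\eta$ small warehouses are stocked, so each regular order is blocked with conditional probability at least $1/3$.

At least $1/(2\eta)-D$ regular orders arrive in this period. With high probability, at least $1/(8\eta)$ orders are therefore blocked in all, and the hub can serve only $o(1/\eta)$ of them.

Cheap orders earn at most $s/m\le1$ in total, while the hindsight optimum is at least the number of regular orders with high probability. The regret of RAMS is therefore at least $c/\eta=cm/\log^5m$. ∎
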